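\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{update}{Update \textsf{R-arcsine}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Rarc}{\textsf{R-arcsine}}
\newcommand{\Rgrad}{\textsf{R-grad}}

\title{\bf A random radius update rule gives Newton's method a polynomial\\
iteration bound on convex polynomials of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

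\begin{document}
\maketitle

\begin{abstract}
Rieussec and Bastin find numerically that the radius update rule explains little of the
performance of a trust-region method. We show that in the worst case it can separate exponential
from polynomial cost. The exact Hessian serves both as the model and as the trust-region norm, so
the radius sets the length of the Newton step and has no effect on its direction.

We give a three-branch rule in which the reciprocal of one contraction factor is drawn from an
arcsine law. Let $f$ be any convex polynomial of degree at most $d$ in $n$ variables, and start
at any point with a nonsingular Hessian. In exact arithmetic the method reduces the optimality
gap by a factor $\varepsilon$ in $\calO_d\bigl(n^{6d}\log(2/\varepsilon)+n^2\log\kappa\bigr)$
expected iterations, where $\kappa$ compares the Hessians on the initial level set with the
initial one. The minimiser may be degenerate, and the rate does not depend on the coefficients
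of $f$. At a nondegenerate minimiser convergence is almost surely superlinear.

In the same iteration, backtracking and the gradient-scaled rule, at the constants of Rieussec and
Bastin, need a number of iterations exponential in the bit size on an explicit family of strongly
convex polynomials of degree $12$ in two variables.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

A trust-region method has to decide how far to follow its model, and many rules compete for that
task~\cite{CGT}. Rieussec and Bastin analyse the main families in~\cite{RB1,RB2} and compare them
inside a single implementation in~\cite{RB3}. In their comparison the rule accounts for less than
two per cent of the variation in solve rates. They conclude that the model supplies the direction
and the rule only the length, and among the rules tied to a criticality measure they favour the
uncapped gradient-scaled rule \Rgrad.

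That leaves open how much the length alone can be worth. Jiang, Marumo, Jiang and
Takeda~\cite{JMJT} measure what conventional rules lose against a tuned fixed radius on nonconvex
problems. We ask whether a rule can give Newton's method a polynomial iteration bound, on a
natural class of problems where standard rules do not.

Convex polynomials are a good test. Those of fixed degree can be minimised in polynomial time by
the ellipsoid method~\cite{SSW}, but their Hessians can be singular at the minimiser and on the way
to it. This puts them outside the classes for which Newton-type methods have their best global
guarantees, namely self-concordant functions~\cite{NN}, functions with stable
Hessians~\cite{KSJ} and quasi-self-concordant functions~\cite{Doikov}. Regularised Newton methods
have sublinear rates in general, and linear rates that involve a condition number under uniform
convexity~\cite{DN,DMN}. Other linear rates are known for quartics, with a quartic term added to
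the model~\cite{NesterovQuartic}, and for $\ell_p$ regression, with a modified model
Hessian~\cite{AKPS,APS}. For the unmodified Newton direction the known warnings are strong.
With a line search it can converge to a non-stationary point~\cite{Mascarenhas}, even on a
strictly convex function~\cite{JT}.

This paper contributes a rule, \Rarc, and a theorem. With this rule Newton's method minimises
every convex polynomial of fixed degree, from every start with a nonsingular Hessian, in an
expected number of iterations that is polynomial in the dimension and logarithmic in both the
accuracy and the conditioning of the start. The Hessian is never modified and every step is a
positive multiple of the Newton step. We know of no earlier method of this kind with a linear rate
on all convex polynomials, even in fixed dimension. An example in two variables shows that
backtracking and \Rgrad{} have no such bound.

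The arcsine law has a history in optimisation. Reciprocal step sizes with this distribution
accelerate gradient descent on quadratics~\cite{PZ,Kalousek} and on separable convex
functions~\cite{AP}, because the logarithmic potential of the law is constant on its support.
We use the same fact for another purpose, which is to keep the iterates away from the zeros of a
polynomial that the algorithm never sees. Random damping of Newton's method has been studied by
Sumi~\cite{Sumi} for finding roots in one complex variable.

Section~\ref{sec: claims} states the rule and the results. Section~\ref{sec: supplies} collects
what is needed about convex polynomials. Section~\ref{sec: draws} shows that a random step nearly
preserves the logarithm of any polynomial of moderate degree, and increases it near a root.
Section~\ref{sec: root} constructs a polynomial that has a nearby root whenever the radius is
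forced to be small. Section~\ref{sec: cost} counts the iterations and
Section~\ref{sec: cycle} gives the example.

\section{From a numerical reading to three claims}
\label{sec: claims}

\subsection{The iteration}

Throughout, $f:\R^n\to\R$ is a convex polynomial of degree at most $d$, with $d\geq2$. We write
$g=\nabla f$ and $H=\nabla^2f$. Where $H$ is nonsingular, the Newton direction and the Newton
decrement are
\[
    v=-H^{-1}g, \qquad \omega=\bigl(g^\top H^{-1}g\bigr)^{1/2}.
\]
A subscript $k$ denotes evaluation at the iterate $x_k$.

The trust region is the ellipsoid $\{s: s^\top H_ks\leq\Delta_k^2\}$. The decrement is the dual
norm of the gradient, so it is the first-order criticality measure of this geometry, and we anchor
the radius to it by $\Delta_k=\mu_k\omega_k$. For $\mu_k\in(0,1]$ the model
$m_k(s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$ is minimised over the region at $s_k=\mu_kv_k$.
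Fix $\eta\in(0,\frac12]$ and let
\[
    \rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(0)-m_k(s_k)} .
\]
We set $x_{k+1}=x_k+s_k$ if $\rho_k\geq\eta$ and $x_{k+1}=x_k$ otherwise. Rejected trials count
as iterations.

\subsection{The radius mechanism}

Put $\Gamma=2\cdot11^d$ and $b=1/\bigl(4d^2(1+\Gamma)\bigr)$. The \emph{arcsine law} on $[1,4n^2]$
is the law of $Y=1+(4n^2-1)\sin^2\Theta$ with $\Theta$ uniform on $[0,\pi/2]$.

\begin{update}
Let the variables $U_k$ be uniform on $[0,1]$ and the variables $Y_k$ arcsine on $[1,4n^2]$, all
independent. Take $\mu_0=1-\frac12U_0$ and
\[
    \mu_{k+1}=
    \begin{cases}
        \mu_k/2, & \rho_k<-\Gamma,\\[2pt]
        b\,\mu_k/Y_{k+1}, & -\Gamma\leq\rho_k<\eta,\\[2pt]
        1-\sigma_{k+1}U_{k+1}, & \rho_k\geq\eta,
    \end{cases}
    \qquad\text{where}\quad
    \sigma_{k+1}=\min\Bigl\{\frac12,\ \frac{\omega_{k+1}^2}{f(x_k)-f(x_{k+1})}\Bigr\}.
\]
\end{update}

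The middle branch carries the complexity bound. The width $\sigma_{k+1}$ is allowed to shrink only
in order to retain fast local convergence.

\subsection{The claims}

Suppose that $H(x_0)$ is nonsingular and $g(x_0)\neq0$. Then $f$ is coercive and has a unique
minimiser $x^*$, by Lemma~\ref{lem: decrement} below. Write $\delta(x)=f(x)-f(x^*)$ and
$\delta_0=\delta(x_0)$, and define
\[
    K_\varepsilon=\min\{k:\delta(x_k)\leq\varepsilon\delta_0\},
    \qquad
    \kappa=\min\bigl\{\kappa' : H(x)\preceq\kappa' H(x_0)\text{ whenever }f(x)\leq f(x_0)\bigr\}\geq1 .
\]

\begin{theorem}[A polynomial iteration bound]
\label{thm: main}
Let $f$ be a convex polynomial of degree at most $d$ on $\R^n$, and let $x_0$ be a non-stationary
point with $H(x_0)$ nonsingular. Under \Rarc, almost surely every $H_k$ is nonsingular, and for
every $\varepsilon\in(0,1)$,
\[
    \E K_\varepsilon\;\leq\;C\bigl(n^{6d}\log(2/\varepsilon)+n^2\log\kappa\bigr),
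\]
where $C$ depends only on $d$ and $\eta$.
\end{theorem}

\begin{proposition}[The local rate]
\label{prop: local}
If in addition $H(x^*)$ is nonsingular, then $x_k\to x^*$ Q-superlinearly, almost surely.
\end{proposition}

Two deterministic rules serve as comparators. Both run in the iteration above, with $\eta=0.1$ and
$\mu_0=1$. \emph{Backtracking} halves the multiplier after a rejection and resets it to $1$ after
an acceptance. \Rgrad, with the constants of~\cite{RB3}, divides it by $4$ if $\rho_k<0.1$, halves
it if $0.1\leq\rho_k<0.9$, and doubles it after a boundary step with $\rho_k\geq0.9$. Its remaining
cases will not occur.

\begin{theorem}[An exponential separation]
\label{thm: separation}
For every large integer $m$ there is a strongly convex polynomial of degree $12$ in two variables,
with rational coefficients of $\calO(m)$ bits, such that from $x_0=(1,3)$ both backtracking and
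\Rgrad{} have $K_{1/2}>4^m/12$, while \Rarc{} has $\E K_{1/2}=\calO(m)$.
\end{theorem}

Below, $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change
from line to line. Numbered constants stay fixed. We write $\log_+=\max\{\log,0\}$.

\section{What a convex polynomial supplies}
\label{sec: supplies}

We use three classical inequalities for a real univariate polynomial $p$ of degree at most $N$.
They are Markov's inequality, Bernstein's growth bound in a weakened form, and Bernstein's
derivative bound~\cite{RS}.
\begin{align}
    |p|\leq1\text{ on }[0,1] &\implies |p'|\leq2N^2\text{ on }[0,1], \label{eqn: markov}\\
    |p|\leq1\text{ on }[0,1] &\implies |p(\zeta)|\leq(4|\zeta|+3)^N\text{ for all }\zeta\in\CC,
        \label{eqn: growth}\\
    |p|\leq1\text{ on }[-1,1] &\implies |p'(0)|\leq N. \label{eqn: bernstein}
\end{align}
The Bregman remainder
\[
    B_x(s)=f(x+s)-f(x)-g(x)^\top s
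\]
is convex and nonnegative in $s$. Since $0\leq B_x(ts)\leq B_x(s)$ for $t\in[0,1]$,
inequality~\eqref{eqn: growth} gives
\begin{equation}
    B_x(\zeta s)\leq(4|\zeta|+3)^d\,B_x(s)\qquad\text{for all real }\zeta .
    \label{eqn: doubling}
\end{equation}

\subsection{The gap and the level sets}

\begin{lemma}[The decrement bounds the gap]
\label{lem: decrement}
The function $f$ is coercive and has a unique minimiser. Wherever $H(x)$ is nonsingular,
$\delta(x)\leq2d^2\omega(x)^2$.
\end{lemma}

\begin{proof}
Applying~\eqref{eqn: markov} twice to $t\mapsto B_{x_0}(ts)$ gives
\begin{equation}
    s^\top H(x_0)s\leq4d^4B_{x_0}(s),
    \label{eqn: coercive}
\end{equation}
so $f$ is coercive. Two minimisers would make $f$ constant on a segment, hence on a line.

For $x\neq x^*$ let $p(t)=f(x+t(x^*-x))$. On $[0,1]$ the derivative $p'$ increases from
$p'(0)\leq-\delta(x)$ to $0$, so~\eqref{eqn: markov} gives $p''(0)\leq2d^2|p'(0)|$. The
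Cauchy--Schwarz inequality gives $p'(0)^2\leq\omega(x)^2p''(0)$. Hence
$\delta(x)\leq|p'(0)|\leq2d^2\omega(x)^2$.
\end{proof}

\begin{remark}[Rational data]
By~\eqref{eqn: coercive} the initial level set lies within distance
$4d^4\|g(x_0)\|/\lambda_{\min}(H(x_0))$ of $x_0$. For fixed $d$ and rational $f$ and $x_0$, it
follows that $\log\kappa$ is bounded by a polynomial in the length of the input. So is
$\E K_\varepsilon/\log(2/\varepsilon)$.
\end{remark}

For $i=0,1,\dots$ let $\calL_i=\{x:\delta(x)\leq2^{-i}\delta_0\}$. A point of
$\calL_i\setminus\calL_{i+1}$ is said to have \emph{index} $i$. The set $\calL_i-\calL_i$ is a
symmetric convex body, so John's theorem~\cite{John} provides a Euclidean norm $|\cdot|_i$ with
\begin{equation}
    \{s:|s|_i\leq1\}\;\subseteq\;\calL_i-\calL_i\;\subseteq\;\{s:|s|_i\leq\sqrt n\}.
    \label{eqn: john}
\end{equation}
These norms are used only in the analysis.

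\begin{lemma}[The norms of the level sets]
\label{lem: norms}
(a) If $x\in\calL_i$, and $s\in\CC^n$ has real and imaginary parts of $|\cdot|_i$-norm at most
$\frac12$, then $|\delta(x+s)|$ and $|B_x(s)|$ are at most $C2^{-i}\delta_0$.

(b) If $i\leq i'$, then $n^{-1/2}|s|_i\leq|s|_{i'}\leq2^{i'-i}\sqrt n\,|s|_i$ for all $s\in\R^n$.
\end{lemma}

\begin{proof}
(a) First let $s$ be real with $|s|_i\leq1$. Then $x+s-x^*=e_1+e_2-e_3$ with each
$x^*+e_j\in\calL_i$. By~\eqref{eqn: growth}, $\delta(x^*\pm3e_j)\leq15^d2^{-i}\delta_0$. The point
$x+s$ is the average of three such points, so $\delta(x+s)$ obeys the same bound. Also
$0\leq B_x(s)\leq B_x(s)+B_x(-s)\leq\delta(x+s)+\delta(x-s)$. For complex $s$,
apply~\eqref{eqn: growth} along $\zeta\mapsto\operatorname{Re}s+\zeta\operatorname{Im}s$ at
$\zeta=\sqrt{-1}$.

(b) Convexity gives $\calL_{i'}-x^*\subseteq\calL_i-x^*\subseteq2^{i'-i}(\calL_{i'}-x^*)$. Now
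use~\eqref{eqn: john}.
\end{proof}

\subsection{One round of the rule}

A \emph{round} consists of all the trials made from one iterate $x$, the last of which is accepted.
Suppose that $H(x)$ is nonsingular and $g(x)\neq0$. The ratio of the trial with multiplier $\mu$ is
\begin{equation}
    \rho=\frac{1-q(\mu)}{1-\mu/2},
    \qquad
    q(\mu)=\frac{B_x(\mu v)}{\mu\omega^2}.
    \label{eqn: ratio}
\end{equation}
The function $q$ is a polynomial of degree less than $d$. It vanishes at $0$ and is nondecreasing
on $[0,\infty)$.

\begin{lemma}[The two ways a round ends]
\label{lem: round}
Let $t$ be the accepted multiplier. Either the first trial is accepted and $t\geq\frac12$, or the
first draw determines a number $\alpha\in(0,1]$ such that
\begin{equation}
    q(\alpha)>\tfrac12,\qquad q(b\alpha)\leq\tfrac12,
    \label{eqn: alpha}
\end{equation}
the round has at most $2+\log_2(1/\alpha)$ iterations, and $t=b\alpha/Y$ for an independent
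arcsine variable $Y$. In both cases
\begin{equation}
    \delta(x+tv)\leq\Bigl(1-\frac{\eta t}{4d^2}\Bigr)\delta(x).
    \label{eqn: progress}
\end{equation}
\end{lemma}

\begin{proof}
If $\rho<-\Gamma$, then $q(\mu)>11^d$ by~\eqref{eqn: ratio}, so $q(\mu/2)>1$
by~\eqref{eqn: growth} and the halved trial is rejected too. Since $q(0)=0$, a round whose first
trial is rejected therefore reaches a multiplier $\alpha$ with $-\Gamma\leq\rho<\eta$. There
$\frac12<q(\alpha)\leq1+\Gamma$, and~\eqref{eqn: markov} gives
$q(b\alpha)\leq2d^2b\,q(\alpha)\leq\frac12$. The next multiplier is $b\alpha/Y\leq b\alpha$, so its
ratio is at least $\frac12$ and it is accepted. Finally, an accepted step lowers $f$ by at least
$\eta t\omega^2/2$, and Lemma~\ref{lem: decrement} gives~\eqref{eqn: progress}.
\end{proof}

By~\eqref{eqn: progress}, a round makes adequate progress unless $\alpha$ is very small. There is
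no lower bound on $\alpha$ in terms of $n$ and $d$. We shall show that small values are rare.

\section{What the random draws preserve}
\label{sec: draws}

\begin{lemma}[The logarithm of a polynomial under a random step]
\label{lem: draws}
Let $p$ be a univariate polynomial of degree at most $M$ with $p(0)\neq0$.

(a) If $t=b\alpha/Y$ with $Y$ arcsine on $[1,4n^2]$, then $\E\log|p(t)/p(0)|\geq-2M/n$. If
moreover $p$ has a complex root of modulus at most $R$, then
\[
    \E\log\Bigl|\frac{p(t)}{p(0)}\Bigr|\;\geq\;\log_+\frac{b\alpha}{8n^2R}-\frac{2M}{n}.
\]

(b) If $t$ is uniform on $[1-\sigma,1]$ with $0<\sigma\leq\frac12$, then for every event $A$,
\[
    \E\Bigl[\mathbf 1_A\log\Bigl|\frac{p(t)}{p(0)}\Bigr|\Bigr]
    \;\geq\;-M\,\PP(A)\log\frac{2n}{\sigma}-\frac{2M}{n}.
\]
\end{lemma}

\begin{proof}
Write $p(t)/p(0)=\prod_\zeta(1-t/\zeta)$ and treat one root at a time.

(a) The arcsine law is the equilibrium measure of its interval, and its logarithmic potential is
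explicit~\cite{ST}. On $[1,4n^2]$ it satisfies
\[
    \E\log|Y-z|\geq\log\frac{4n^2-1}{4}\quad\text{for all }z\in\CC,
    \qquad
    \E\log Y=\log\frac{(2n+1)^2}{4}.
\]
Taking $z=b\alpha/\zeta$ and subtracting gives
\[
    \E\log|1-t/\zeta|\geq-\log\frac{2n+1}{2n-1}\geq-\frac2n .
\]
Now suppose $|\zeta|\leq R\leq b\alpha/(8n^2)$. Since $t\geq b\alpha/(4n^2)\geq2|\zeta|$, we have
$|1-t/\zeta|\geq t/(2|\zeta|)\geq b\alpha/(8n^2R)$. Use this bound for that root and the previous
one for the others. For larger $R$ the $\log_+$ term vanishes.

(b) Let $Z=-\log|1-t/\zeta|$. If $Z>z\geq\log2$, then $|\zeta|<2$ and $|t-\zeta|<2e^{-z}$. Hence
$\PP(Z>z)\leq4e^{-z}/\sigma$. With $z_0=\log(2n/\sigma)$,
\[
    \E[\mathbf 1_AZ]\leq\PP(A)z_0+\int_{z_0}^\infty\frac{4e^{-z}}{\sigma}\,\mathrm dz
    =\PP(A)z_0+\frac2n .
\]
Summing over the roots completes the proof.
\end{proof}

The polynomial used below has degree $\calO(n)$. An arcsine step therefore costs its logarithm
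only a constant in expectation, wherever the roots lie, and the price is a step shortened by a
factor of order at most $n^2$.

\section{Why a short step has a root beside it}
\label{sec: root}

The obvious candidate for the polynomial is $\det H$. It does not detect everything, since along a
line the curvature can grow in one direction and fall in another while the determinant stays
constant. We therefore also monitor finitely many derivatives of the Newton flow.

\subsection{A slowly varying flow permits a long step}

Let $X\varphi=v^\top\nabla\varphi$ denote differentiation along the Newton field, applied to
vectors componentwise. Put
\[
    J=4d,\qquad u_j=X^{j-1}v,\qquad a_j=X^{j-1}(\omega^2),\qquad j\geq1 .
\]
Let $\xi(t)$ solve $\dot\xi=v(\xi)$ with $\xi(0)=x$, for $t$ near $0$. Then $u_j(x)=\xi^{(j)}(0)$,
and $a_j(x)$ is the derivative of order $j-1$ of $\omega(\xi(t))^2$ at $0$. Along the flow
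$g(\xi(t))=e^{-t}g(x)$, so
\begin{equation}
    \frac{\mathrm d}{\mathrm dt}B_x(\xi(t)-x)
    =\bigl(g(\xi(t))-g(x)\bigr)^\top v(\xi(t))=(e^t-1)\,\omega(\xi(t))^2 .
    \label{eqn: flow}
\end{equation}

For the rest of this section $x$ is a point of index $i$ with $H(x)$ nonsingular, and
$\alpha\in(0,1]$ satisfies~\eqref{eqn: alpha} at $x$. We use two shorter scales, $r$ and $h$,
defined by
\begin{equation}
    \lambda=\alpha^{1/(2d-2)},\qquad r=\alpha\lambda,\qquad h=\alpha\lambda^2=\lambda^{2d}.
    \label{eqn: scales}
\end{equation}

\begin{lemma}[From the flow to its tangent]
\label{lem: flow}
Suppose that at $x$
\begin{equation}
    |u_j|_i\leq r^{1-j}|v|_i
    \quad\text{and}\quad
    |a_j|\leq r^{1-j}\omega^2
    \qquad\text{for }j=1,\dots,J.
    \label{eqn: slow}
\end{equation}
Then $\lambda\geq c_0/\sqrt n$, where $c_0\in(0,\frac12]$ depends only on $d$.
\end{lemma}

\begin{proof}
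We may assume $\lambda\leq b/(4\sqrt n)$. By~\eqref{eqn: alpha} the point $x+b\alpha v$ lies in
$\calL_i$, so $|v|_i\leq\sqrt n/(b\alpha)$ and $r|v|_i\leq\frac14$. Consider the Taylor polynomial
of the flow and the remainder along it,
\[
    \gamma(t)=\sum_{j=1}^J\frac{t^j}{j!}\,u_j(x),
    \qquad
    \psi(t)=B_x(\gamma(t))=\sum_{j}\psi_jt^j .
\]

\emph{The terms of high order.} For complex $|t|\leq r$, the real and imaginary parts of
$\gamma(t)$ have norm at most $(e-1)r|v|_i\leq\frac12$. Since $x$ has index $i$,
Lemmas~\ref{lem: norms}(a) and~\ref{lem: decrement} give $|\psi(t)|\leq C\omega^2$ on this disc.
Cauchy's estimates then give
\[
    \sum_{j>J}|\psi_j|h^j\leq C\omega^2\sum_{j>J}\lambda^j\leq C\omega^2\lambda^{4d}=C\omega^2h^2 .
\]

\emph{The terms of low order.} Up to order $J$ the coefficients of $\psi$ are the Taylor
coefficients of $B_x(\xi(t)-x)$. By~\eqref{eqn: slow}, the Taylor coefficients of
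$\omega(\xi(t))^2$ up to order $J-1$ are bounded in modulus by those of $\omega^2e^{t/r}$.
Since $h\leq r\leq1$, identity~\eqref{eqn: flow} gives
\[
    \sum_{j\leq J}|\psi_j|h^j\leq\omega^2\int_0^h(e^t-1)e^{t/r}\,\mathrm dt\leq3\omega^2h^2 .
\]
Adding the two bounds and using~\eqref{eqn: doubling} with $\zeta=-1$, we obtain
\begin{equation}
    B_x(\pm\gamma(t))\leq C\omega^2h^2\qquad\text{for all }t\in[-h,h].
    \label{eqn: curve}
\end{equation}

\emph{The tangent.} For each linear functional $\ell$, inequality~\eqref{eqn: bernstein} gives
$|\ell(hv)|\leq J\max_{t\in[-h,h]}|\ell(\gamma(t))|$. By the separation theorem, $hv/J$ lies in
the convex hull of the points $\pm\gamma(t)$ with $t\in[-h,h]$. Convexity of $B_x$
and~\eqref{eqn: curve} give $B_x(hv/J)\leq C\omega^2h^2$. Now apply~\eqref{eqn: doubling} with
$\zeta=J\alpha/h=J\lambda^{-2}$ to get
\[
    B_x(\alpha v)\leq C\lambda^{-2d}\omega^2h^2=C\lambda^2\alpha\omega^2 .
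\]
Thus $\frac12<q(\alpha)\leq C\lambda^2$, so $\lambda\geq c$.
\end{proof}

\subsection{The potential}

Let $D=\det H$ and $w=-\operatorname{adj}(H)g$. These are polynomials of degree at most $nd$, with
$v=w/D$ and $\omega^2=-g^\top w/D$. For any polynomial $P$ and integer $N\geq0$,
\begin{equation}
    X\Bigl(\frac{P}{D^N}\Bigr)=\frac{D\,w^\top\nabla P-NP\,w^\top\nabla D}{D^{N+2}} .
    \label{eqn: recurrence}
\end{equation}
Hence for $j\leq J$ the entries of $D^{2j-1}u_j$ and $D^{2j-1}a_j$ are polynomials of degree at
most $Cn$. Define
\begin{equation}
    \Pi_i=D\,\prod_{j=1}^J
      \Bigl(D^{4j-2}\sum_{l=1}^j|u_l|_i^2\Bigr)
      \Bigl(D^{4j-2}\sum_{l=1}^ja_l^2\Bigr).
    \label{eqn: potential}
\end{equation}
Each bracket is the squared Euclidean norm of a polynomial vector. So $\Pi_i$ is a polynomial, and
we fix a bound $M$ on its degree with $1\leq M\leq Cn$, independent of $i$. It is positive where
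$H$ is nonsingular and $g\neq0$, and zero at all other real points.

We need the following form of Bernstein's majorant theorem~\cite{RS}, and include its short proof.

\begin{lemma}[No nearby root means slow variation]
\label{lem: majorant}
Let $W(t)$ be a polynomial of degree at most $M$ with coefficients in a real Euclidean space. If
the scalar polynomial $\langle W(t),W(t)\rangle$ has no complex root of modulus less than $R$,
then $|W'(0)|\leq(M/R)\,|W(0)|$.
\end{lemma}

\begin{proof}
We may assume that $W$ is not constant. There is a complex polynomial $E$ of the same degree,
with no roots in the open upper half-plane, such that $|E|=|W|$ on $\R$. Its roots are among those
of $\langle W,W\rangle$. Let $p=\langle e,W\rangle$ for a unit vector $e$. Then $|p/E|\leq1$ on
$\R$, and hence in the upper half-plane by the maximum principle. For $|z|<1$ the nonconstant
polynomial $E-zp$ therefore has no roots in the open upper half-plane. By the Gauss--Lucas
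theorem neither has $E'-zp'$. So $|p'|\leq|E'|$ there, and by continuity
$|p'(0)|\leq|E'(0)|\leq(M/R)|E(0)|$.
\end{proof}

\begin{proposition}[A small radius forces a nearby root]
\label{prop: root}
If $\lambda<c_0/\sqrt n$, then $t\mapsto\Pi_i(x+tv(x))$ has a complex root of modulus at most
$4JM\alpha\lambda$.
\end{proposition}

\begin{proof}
Suppose not, and put $R=4JMr$. Then no factor of~\eqref{eqn: potential}, restricted to the line,
has a root of modulus less than $R$. In particular $|XD|\leq(M/R)D$ at $x$. Let
$V_j=(u_1,\dots,u_j)$, with the product norm built from $|\cdot|_i$. Apply
Lemma~\ref{lem: majorant} to the restriction of $D^{2j-1}V_j$ to the line. At $x$,
differentiation along the line is $X$, so
\[
    |(u_2,\dots,u_{j+1})|=|XV_j|\leq\Bigl(\frac MR+(2j-1)\frac MR\Bigr)|V_j|\leq\frac{|V_j|}{2r}.
\]
Since $r\leq\lambda\leq\frac12$, it follows that
$|V_{j+1}|\leq(1+\frac1{2r})|V_j|\leq|V_j|/r$. By induction $|u_j|_i\leq r^{1-j}|v|_i$. The same
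argument applied to $(a_1,\dots,a_j)$ gives $|a_j|\leq r^{1-j}\omega^2$. So~\eqref{eqn: slow}
holds, which contradicts Lemma~\ref{lem: flow}.
\end{proof}

Combining Proposition~\ref{prop: root} with Lemma~\ref{lem: draws}(a) gives the estimate that drives
the count. There is a constant $c_1\in(0,c_0]$ such that, for every $\alpha$
satisfying~\eqref{eqn: alpha},
\begin{equation}
    \E\log\frac{\Pi_i\bigl(x+(b\alpha/Y)v\bigr)}{\Pi_i(x)}\;\geq\;L(\alpha)-C,
    \qquad\text{where}\quad
    L(\alpha)=\log_+\frac{c_1}{n^3\lambda}.
    \label{eqn: drift}
\end{equation}
Indeed, if $L(\alpha)=0$ this is the first assertion of Lemma~\ref{lem: draws}(a). If $L(\alpha)>0$,
then $\lambda<c_0/\sqrt n$ and the second assertion applies with $R\leq Cn\alpha\lambda$. A round
that barely lowers $f$ thus raises $\log\Pi_i$ in expectation.

\section{The cost of a run}
\label{sec: cost}

The run, $K_\varepsilon$ and $\kappa$ are invariant under affine changes of variables and under
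positive scaling of $f$. We may therefore assume that $\delta_0=1$ and that $|\cdot|_0$ is the
standard norm.

\subsection{The potential has a bounded range}

\begin{lemma}
\label{lem: range}
With this normalisation,
\begin{align}
    \log\Pi_i&\leq Cn\log(2n)+Ci &&\text{on }\calL_0, \label{eqn: upper}\\
    \log\Pi_{i'}&\geq\log\Pi_i-J\log n &&\text{for }i'>i, \label{eqn: switch}\\
    \log\Pi_0(x_0)&\geq-Cn\log(2n\kappa). \label{eqn: lower}
\end{align}
\end{lemma}

\begin{proof}
Let $x\in\calL_0$. By Lemma~\ref{lem: norms}(a) and Cauchy's estimates, the entries of $g$ and $H$
are bounded by $C$ on the complex ball of radius $\frac14$ about $x$. So $D$ and $w$ are bounded
there by $(2n)^{Cn}$. Apply~\eqref{eqn: recurrence} at most $J$ times, each time using Cauchy's
estimates on a ball whose radius is smaller by $1/(8J)$. This gives $\Pi_0(x)\leq(2n)^{Cn}$.
Exactly $J$ factors of $\Pi_i$ depend on $i$, so Lemma~\ref{lem: norms}(b) gives
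both~\eqref{eqn: upper} and~\eqref{eqn: switch}.

For a unit vector $e$, the ray from $x^*$ along $e$ leaves $\calL_0$ at a distance $t\leq\sqrt n$.
Taylor's formula gives $1=\delta(x^*+te)\leq\frac12n\kappa\,e^\top H(x_0)e$, so
$D(x_0)\geq(n\kappa)^{-n}$. At $x_0$ we also have $a_1=\omega^2\geq1/(2d^2)$ and
$|u_1|_0\geq\omega^2/|g|_0\geq c/\sqrt n$. Keeping only the terms with $l=1$
in~\eqref{eqn: potential} gives~\eqref{eqn: lower}.
\end{proof}

\subsection{Counting the iterations}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Number the rounds $l=0,1,\dots$. Let $y_l$ be the iterate at which round $l$ starts, $i_l$ its
index and $t_l$ the accepted multiplier. Given the past, $t_l$ has no atoms. If $\Pi_0(y_l)>0$,
then $\Pi_0$ has finitely many zeros on the Newton line through $y_l$, so $\Pi_0(y_{l+1})>0$ almost
surely. By induction, almost surely every iterate has a nonsingular Hessian and a nonzero gradient.

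Let $T$ be the first $l$ with $\delta(y_l)\leq\varepsilon$, possibly infinite. Define
\[
    G_l=\log\frac{\Pi_{i_l}(y_{l+1})}{\Pi_{i_l}(y_l)},
    \qquad
    S_l=\log\frac{\delta(y_{l-1})}{\delta(y_l)}\quad(l\geq1),\qquad S_0=0 .
\]
Put $L_l=0$ if the first trial of round $l$ is accepted. Otherwise put $L_l=L(\alpha)$, with
$\alpha$ as in Lemma~\ref{lem: round}.

\emph{Three sums are bounded on every run.} For each finite $T'\leq T$,
\begin{equation}
    \sum_{l<T'}t_l\leq C\log\frac2\varepsilon,\qquad
    \sum_{l<T'}S_l\leq\log\frac1\varepsilon,\qquad
    \sum_{l<T'}G_l\leq Cn\log(2n\kappa)+C\log(2n)\log\frac2\varepsilon .
    \label{eqn: budgets}
\end{equation}
The first bound follows from~\eqref{eqn: progress} and $t_l\leq1$. The second sum telescopes. For
the third, the indices $i_l$ with $l<T$ are nondecreasing and at most $\log_2(1/\varepsilon)$.
The sum telescopes except at a change of index, and each change adds at most $J\log n$
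by~\eqref{eqn: switch}. The two end terms are bounded by~\eqref{eqn: upper} and~\eqref{eqn: lower}.

\emph{Each round contributes to these sums.} Let $\E_l$ denote expectation given the history
before the first draw of round $l$. That draw is uniform on $[1-\sigma,1]$, and
Lemma~\ref{lem: decrement} gives $\sigma\geq e^{-S_l}/(2d^2)$. Let $A$ be the event that it is
accepted, so that $\mathbf 1_A\leq2t_l$. Use Lemma~\ref{lem: draws}(b) on $A$. On its complement
use~\eqref{eqn: drift}, conditionally on the first draw. For a constant $C_1$ this yields
\begin{equation}
    \E_lG_l\;\geq\;\E_lL_l-C_1-Cn\log(2n)\,\E_lt_l-CnS_l .
    \label{eqn: one round}
\end{equation}
Suppose that $L_l<2C_1+2$. Then either $t_l\geq\frac12$, or $\lambda\geq c/n^3$ and
\[
    t_l\geq\frac{b\lambda^{2d-2}}{4n^2}\geq c\,n^{4-6d}.
\]
So in every case $C_1+1\leq\frac12L_l+Cn^{6d-4}t_l$. Substituting in~\eqref{eqn: one round} gives
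\begin{equation}
    \E_l\bigl[1+\tfrac12L_l\bigr]\;\leq\;\E_l\bigl[G_l+Cn^{6d-4}t_l+CnS_l\bigr].
    \label{eqn: charge}
\end{equation}

\emph{Summation.} On $\{l<T\}$ we have $\sigma\geq\varepsilon/(2d^2)$. The negative part of $G_l$
then has bounded conditional expectation, because under either law the negative part of
$\log|1-t/\zeta|$ has expectation bounded uniformly in $\zeta$ and $\alpha$. With the upper bound
in~\eqref{eqn: budgets}, each $G_l\mathbf 1_{\{l<T\}}$ is therefore integrable.
Multiply~\eqref{eqn: charge} by $\mathbf 1_{\{l<T\}}$, sum over $l<N$, take expectations and
apply~\eqref{eqn: budgets} with $T'=\min\{T,N\}$. Letting $N\to\infty$,
\[
    \E\sum_{l<T}(1+L_l)\;\leq\;C\Bigl(n^{6d-4}\log\frac2\varepsilon+n\log(2n\kappa)\Bigr).
\]
Since $\log(1/\alpha)\leq(2d-2)\bigl(L(\alpha)+\log(n^3/c_1)\bigr)$, Lemma~\ref{lem: round} shows
that round $l$ has at most $C\log(2n)(1+L_l)$ iterations. Multiplying the last display by
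$C\log(2n)$ proves the theorem.
\end{proof}

\subsection{The local rate}

\begin{proof}[Proof of Proposition~\ref{prop: local}]
By Theorem~\ref{thm: main}, $x_k\to x^*$ almost surely. Let $e_k$ be the distance from $x_k$ to
$x^*$ in the norm of $H(x^*)$, and let $\theta_k=e_{k+1}/e_k$. Taylor expansion gives
$\omega_k=(1+o(1))e_k$ and $\rho_k\to1$. So for large $k$ every trial is accepted and
$1-\mu_k\leq\sigma_k\leq\frac12$. For such $k$,
\[
    \theta_k\leq1-\mu_k+o(1),\qquad f(x_k)-f(x_{k+1})\geq\bigl(\tfrac38-o(1)\bigr)e_k^2 .
\]
Hence eventually $\sigma_{k+1}\leq4\theta_k^2$ and $\theta_{k+1}\leq4\theta_k^2+o(1)$. Almost surely
$U_k\leq\frac18$ for infinitely many $k$, so $\theta_k\leq\frac18$ at arbitrarily late iterations.
From a late enough one onwards, $\theta_{k+1}\leq\frac12\theta_k+o(1)\leq\frac18$. Therefore
$\theta_k\to0$.
\end{proof}

\section{A problem on which the deterministic rules cycle}
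\label{sec: cycle}

The example has one variable that carries almost all of the gap, and one that carries almost none
but has two nearly flat points. The deterministic rules hop between these points. Each landing
makes the Newton step very long, and so keeps the multiplier very small.

\begin{proof}[Proof of Theorem~\ref{thm: separation}]
Let $\beta=4^{-m}$. Define $\varphi$ by $\varphi(0)=0$, $\varphi'(0)=-1$ and
\[
    \varphi''(y)=2\beta+495(3-2\beta)\,y^2(1-y)^8,
    \qquad\text{and let}\qquad
    f(y,z)=\beta\varphi(y)+\tfrac12z^2 .
\]
Then $f$ is strongly convex of degree $12$. On $[0,1]$ the function $495y^2(1-y)^8$ is a
probability density with mean $\frac14$. Hence $\varphi'(1)=2$ and
\[
    \int_0^1y\,\varphi''(y)\,\mathrm dy=\tfrac34+\tfrac\beta2,
    \qquad
    \int_0^1(1-y)\,\varphi''(y)\,\mathrm dy=\tfrac94-\tfrac\beta2 .
\]
These two integrals are the Bregman remainders of $\varphi$ from $1$ to $0$ and from $0$ to $1$.
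For $6\leq z^2\leq9$, formula~\eqref{eqn: ratio} gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}cccccc@{}}
\toprule
point & $v$ & $\omega^2$ & multiplier & next $y$ & $\rho$, up to $\calO(\beta)$\\
\midrule
$(1,z)$ & $(-1/\beta,\,-z)$ & $z^2+2$ & $\beta$ & $0$
    & $1-\frac{3}{4(z^2+2)}\geq\frac{29}{32}$\\
$(0,z)$ & $(1/(2\beta),\,-z)$ & $z^2+\frac12$ & $2\beta$ & $1$
    & $1-\frac{9}{4(2z^2+1)}\in\bigl[\frac{43}{52},\frac{67}{76}\bigr]$\\
\bottomrule
\end{tabular}
\end{center}
For large $m$ the first ratio exceeds $0.9$ and the second lies in $(0.1,0.9)$.

Twice the tabulated multiplier is rejected at either point. Indeed $495(3-2\beta)\geq1400$ for large
$m$. From $y=1$ the doubled step reaches $y=-1$, and
\[
    B_x(2\beta v)\geq1400\beta\int_0^1u^2(1-u)\,\mathrm du>100\beta>2\beta\omega^2 .
\]
From $y=0$ it reaches $y=2$, and $(1+u)^2\geq4u$ gives
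\[
    B_x(4\beta v)\geq1400\beta\int_0^14u^9(1-u)\,\mathrm du>50\beta>4\beta\omega^2 .
\]
In both cases $q>1$. Since $q$ is nondecreasing, all larger multipliers are rejected as well.

Backtracking therefore accepts exactly the tabulated multipliers. \Rgrad{} rejects
$1,\frac14,\dots,4\beta$ at $x_0$, accepts $\beta$, doubles it, accepts $2\beta$, halves it, and
repeats. Under either rule, after $k\leq1/(12\beta)$ accepted steps,
$z^2\geq9(1-2\beta)^{2k}\geq9(1-4\beta k)\geq6$. Until then the gap is at least $3$, while
$\delta_0=\frac92+\calO(\beta)$. So $K_{1/2}>4^m/12$.

On the initial level set $\varphi=\calO(1/\beta)$, hence $\varphi''=\calO(1/\beta)$. Since
$\varphi''(1)=2\beta$, we have $\kappa=\calO(\beta^{-2})$. Theorem~\ref{thm: main} with $n=2$ and
$d=12$ gives $\E K_{1/2}=\calO(m)$ under \Rarc.
\end{proof}

\section{What this analysis cannot show}
\label{sec: limits}

\paragraph{The norm is that of the Hessian.}
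The experiments of~\cite{RB3} use a Euclidean ball. There the trial point follows a curve or a
broken line as the radius varies, whereas Lemma~\ref{lem: draws} needs a straight line.
Neither theorem is asserted for that geometry.

\paragraph{The exponent is not a practical estimate.}
The bound is polynomial for each fixed degree, and we have not optimised the exponent $6d$ or the
constants $\Gamma$ and $b$. Cutting-plane methods have much better iteration bounds. What is new is
that a bound of this type holds for Newton's method itself. It counts iterations in exact
arithmetic and says nothing about rounding.

\paragraph{The separation is a worst case for two rules.}
The cycle of Section~\ref{sec: cycle} depends on exact landings, so it is consistent with the small
average effect reported in~\cite{RB3}. Whether a deterministic rule that reads only ratios and
decrements can match Theorem~\ref{thm: main} remains open.

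\section{Conclusion}

On convex polynomials of fixed degree, and from any start with a nonsingular Hessian, the Newton
direction needs no correction to achieve a polynomial expected iteration count. A suitable random
choice of its length is enough, while two standard deterministic choices can take exponentially
long. The length matters because it selects the point at which the next model is built. Under
\Rarc{} a round either reduces the gap by a definite fraction or, in expectation, raises a
potential that measures how far the iterate is from the points where that model misleads.

\end{document}
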